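# The Price of Forgetting Far Misses: A Tight Memory–Example Trade-off for Version Space Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The INBF algorithm of Smith and Rosenbloom detects the convergence of a version space at the earliest possible moment. To do so it keeps far misses on a wait-list, which takes $O(nk)$ space for $n$ examples and $k$ tree-structured features. This article asks what that space buys when the examples are drawn independently from an unknown distribution. With no wait-list, at most twice as many examples are needed on average. We prove that any fixed improvement on the factor two requires a constant fraction of INBF's space, whatever the algorithm. Specifically, for $n\le 2^{k^{1/3}}$, a factor of $2-\varepsilon$ takes $nk\,2^{-\Theta(1/\varepsilon)}$ bits. The trade-off is attained by saving only the far misses that have few possibly guilty features. For uniformly distributed examples, we determine the optimal number of examples asymptotically, including its leading constant, as a function of memory.

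## Introduction

A version space is the set of concepts consistent with the examples seen so far [Mitchell, 1982]. It has *converged* when only the target concept remains. The candidate elimination algorithm detects convergence, but its set of maximally general concepts can grow exponentially [Haussler, 1988].

For conjunctions of tree-structured features this growth can be avoided. Focusing algorithms [Young *et al.*, 1977; Bundy *et al.*, 1985] keep two concepts, `lower` and `upper`. Positive examples raise the first and near misses bring down the second. Smith and Rosenbloom [1990] proved that these two kinds of example suffice for convergence. A near miss, however, may look like a far miss while `lower` is still below the target. Their Incremental Non-Backtracking Focusing (INBF) algorithm therefore saves unresolved negatives on a wait-list. The two concepts take $O(k)$ space, and the wait-list accounts for the rest of the $O(nk)$ bound.

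Is the wait-list necessary? A learner that throws a near miss away may be sent another, and a clever learner might keep a small summary in place of the list. So the question is how many extra examples each reduction in memory costs.

Earlier work does not appear to address this. Later representations of version spaces also retain the negative examples [Hirsh, 1992; Hirsh *et al.*, 2004]. The closest lower bound is that of Wu [2026], who shows that $\binom{k}{\lfloor k/2\rfloor}$ bits are needed to answer classification queries about an arbitrary unconverged version space. That bound concerns worst-case histories, and says nothing about a learner that may wait for more data. Memory–sample lower bounds are known for classes such as parities [Raz, 2016], but conjunctions can be learned approximately by storing `lower` alone [Valiant, 1984]. Here the difficulty lies in knowing when to stop. Finally, for Boolean features, INBF's use of near misses is the "definite defectives" rule of group testing [Aldridge *et al.*, 2014], whose analysis assumes that all tests remain available.

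This article determines the trade-off, with lower bounds that hold for all randomized learners regardless of running time. We first set out the model, then give the algorithm and summarize the bounds. The main theorem and its proof follow. We close with uniformly distributed examples and the limitations of the results.

## Forgetting

We use the vector notation of Smith and Rosenbloom. A first positive example is given, and each feature value is replaced by the number of steps one must climb from that example to cover it. Instances and concepts become vectors with $0\le x_i\le h_i$, and concept $c$ covers $x$ when $x\le c$. We assume that internal tree nodes have at least two children, so that every vector occurs, and that $1\le h_i\le h$ for a constant $h$. We write $\log$ for $\log_2$.

Feature $i$ of a negative example $x$ is *possibly guilty* if $x_i>\texttt{lower}_i$. The *width* of $x$ is its number of possibly guilty features.

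A *source* is a target concept $C$ together with a distribution on instances. It emits independent examples labeled by $C$. Let $T$ be the number of examples emitted up to convergence. INBF reads exactly $T$ examples.

An *$M$-bit learner* has at most $2^M$ states. On each example it either moves to a new state or halts and outputs a concept, according to an arbitrary randomized rule. Let $N$ be the number of examples it reads. The learner is *$\delta$-correct* if, on every source, it outputs a wrong concept with probability at most $\delta$. It is *sound* if $\delta=0$. Define

$$\operatorname{cost}(k,n,M)=\inf_{\text{sound $M$-bit learners}}\ \ \sup_{\text{sources with }\mathbb ET\le n}\ \mathbb EN .$$

Thus $n$ bounds the expected number of examples that INBF needs. The learner may depend on $k$, $n$ and $M$.

It is easy to see that forgetting costs at most a factor of two. A learner with no wait-list first waits for `lower` to reach $C$, and then waits for fresh near misses. Each wait takes at most $\mathbb ET$ examples on average. Memory can help by letting the two waits overlap, and the problem is to find how much overlap $M$ bits allow.

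## The Algorithm

Width-Limited Focusing, WLF($b$), saves a far miss only if its width is at most $b$ (Figure 1). WLF($k$) is essentially INBF. WLF(1) ignores far misses, which is one of the options discussed in [Bundy *et al.*, 1985].

```
WLF(b)
  lower = (0,...,0); upper = (h_1,...,h_k); wait-list = {}
  REPEAT until lower = upper
    Read an example x
    IF x is positive
      lower = max(lower, x)
      Empty wait-list and call FILE on each former entry
    ELSE FILE(x)
  Output lower

FILE(x)
  Set x_i = 0 for every i with x_i <= lower_i
  IF exactly one x_i is nonzero:  upper_i = min(upper_i, x_i - 1)
  ELSE IF at most b are nonzero:  put x on wait-list
  ELSE discard x
```

*Figure 1: Width-Limited Focusing*

A negative example exceeds $C$ on some feature, and that feature is never zeroed. Hence $\texttt{lower}\le C\le\texttt{upper}$ throughout, and WLF is sound. The number of possible wait-list entries is at most

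$$\sum_{j\le b}\binom kj h^j\le (ekh/b)^b. \tag{1}$$

The wait-list can be stored either as a list or as a table with one bit for each possible entry.

## Example/Space Summary

The first table follows from Theorem 1 and Lemma 1 below. It assumes $k\le n\le 2^{k^{1/3}}$, with $K$ between a large constant and $\sqrt k$.

**Worst-Case Source**

| Memory in bits | Optimal number of examples | Algorithm |
|---|---|---|
| $\Theta(k)$ | $(2-\Theta(1/\log k))\,n$ | WLF(1) |
| $nk/K$ | $(2-\Theta(1/\log K))\,n$ | WLF($\lceil k/K^2\rceil$), capped list |
| unlimited | $n$ | INBF |

The second follows from Theorem 2. It is for Boolean features, half of them relevant, as $k\to\infty$.

**Uniform Source**

| Memory in bits | Optimal ratio $\mathbb EN/\mathbb ET$ |
|---|---|
| polynomial in $k$ | $1+\ln 2\approx1.693$ |
| $2^{k^\alpha}$, $0<\alpha\le\ln2$ | $1+\ln2-\alpha$ |
| $2^{k^{\ln 2}}$ or more | $1$ |

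## Wait-List Theorem

Let $c_0=4\lceil\log(h+1)\rceil$, so that `lower` and `upper` together fit in $c_0k/2$ bits.

**Theorem 1 (Wait-List Theorem)** *Fix $0<\eta<1/4$. Let $M\ge c_0k$, and suppose that $\log M\le k^{1/2-\eta}$ or $M\le n^{1-\eta}$. Put*

$$K=\min\left\{\frac{nk}{M},\ \frac{k}{\log M}\right\}.$$

*If $K$ exceeds a constant, then*

$$\operatorname{cost}(k,n,M)=\left(2-\Theta\!\left(\frac1{\log K}\right)\right)n .$$

*Moreover, every $\delta$-correct $M$-bit learner has $\mathbb EN\ge(2-4\delta-O(1/\log K))\,n$ on some source with $\mathbb ET\le n$. All constants depend only on $h$ and $\eta$.*

In particular, let $\varepsilon$ be small, let $n$ and $k$ be large in terms of $\varepsilon$, and let $n\le2^{k^{1/3}}$. Then the least memory that achieves $(2-\varepsilon)n$ examples is $nk\,2^{-\Theta(1/\varepsilon)}$ bits. So for any fixed ratio below two, INBF's space bound is optimal up to a constant factor.

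### Continuous Time

As is usual for coupon-collecting problems [Holst, 1986], we let the examples arrive at the times of a Poisson process of some rate $\Gamma$. The learner does not see the times. Disjoint kinds of example then arrive as independent Poisson processes. If the learner halts at time $\tau$, then $\mathbb EN=\Gamma\,\mathbb E\tau$, since the gaps between arrivals are independent of the examples.

### Definitions, Lemmas, and Observations

**Definition 1** Feature $i$ is *settled* if $C_i=0$ or a positive example with $x_i=C_i$ has arrived. A *critical near miss* for $i$ is an example with $x_i=C_i+1$ and $x_j\le C_j$ for all $j\ne i$.

**Definition 2** Let $A_b$ be the first time at which fewer than $b$ features are unsettled, and let $A=A_1$. Let $B$ be the first time by which every feature with $C_i<h_i$ has had a critical near miss.

**Observation 1** *The version space converges at time $\max(A,B)$, and $B$ is independent of the positive examples.*

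This is a form of Smith and Rosenbloom's Near Miss Convergence Theorem. If $i$ is unsettled, lowering $C_i$ by one gives a consistent concept. If $C_i<h_i$ and $i$ has had no critical near miss, raising $C_i$ by one does so. Conversely, once all features are settled, every consistent $c$ satisfies $c\ge C$, and $c_i>C_i$ would make $c$ cover a critical near miss for $i$.

**Observation 2** *If two different concepts label all of a source's examples correctly, a $\delta$-correct learner halts on it with probability at most $2\delta$. A sound learner has $N\ge T$ almost surely.*

For the first claim, any output is wrong for one of the two targets. For the second, any output on an unconverged sample is wrong for some source that produces that sample with positive probability.

**Lemma 1** *Let $1\le b\le k$ and $L=\ln(6k/b)$. On every source, WLF($b$) has*

$$\mathbb EN\le\left(2-\frac1{52L}\right)\mathbb ET .$$

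*From any reachable state it halts within an expected $2\,\mathbb ET$ further examples, even if it saves no more far misses.*

**Lemma 2** *Let $m\ge16$ and $\ell,g,w\ge1$ be integers, and let $V=(1+\frac1{g+1})^\ell$. Suppose that*

$$k\ge \ell(mg+1)+(mw+1)+m,\qquad n\ge m^42^\ell,\qquad M\le\frac{(w+1)2^\ell}{m^7V}.$$

*Then every $\delta$-correct $M$-bit learner has $\mathbb EN\ge(2-4\delta-O(1/\ln m))\,n$ on some source with $\mathbb ET\le n$.*

Two further lemmas serve in both of our lower bounds. The first says that a small memory cannot reflect an event confined to a small random part of its input. It is a standard kind of information argument, close to Shearer's inequality [Chung *et al.*, 1986] and to the hide-and-seek bounds of Shamir [2014]. *Distance* always means total variation distance.

**Lemma 3** *Let $Y=(Y_e)$ be a finite family of independent random variables, and let $S$ be a random variable with at most $2^M+1$ values, where $M\ge1$. Independently of $(Y,S)$, choose an index set $J$ and an event $\Phi$ determined by $Y_J$. Suppose that each index lies in $J$ with probability at most $\theta$. For the chosen event, let $p=\Pr(\Phi)>0$, and let $\Delta$ be the distance between the law of $S$ and its law given $\Phi$. Then $\mathbb E[p\Delta^2]\le\theta M$.*

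The second says that a learner with no record of the near misses must wait for them again. Its setting is as follows. A random *secret* determines sources $P,Q_1,\dots,Q_m$, which emit the same positives at the same rates. We use the same letters for the laws of the whole experiment. Let $\sigma$ be a finite stopping time of the positives. Let $S$ be the learner's state just before $\sigma$, with "halted" counted as one extra state. Let $P_i$ be the law that follows $P$ up to $\sigma$ and $Q_i$ afterwards.

**Lemma 4** *Let $s\ge0$, and suppose that:*

*(a) under each $Q_i$, the learner halts with probability at most $2\delta$;*

*(b) the laws of the triple (secret, positives up to $\sigma$, $S$) under $P$ and under $Q_i$ are at distance at most $\xi$, on average over $i$;*

*(c) on the history up to time $\sigma+s$, each $P_i$ has a density $Z_i$ with respect to $P$, and under $P$ the $Z_i$ are uncorrelated with $\mathbb EZ_i^2\le e^{s+1}$.*

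*Then $P(\tau\le\sigma+s)\le2\delta+\xi+\sqrt{e^{s+1}/m}$.*

### Proof of Theorem 1

**(1) Upper bound.** Run WLF($b$) with $b=\lceil k/K^2\rceil$, so that $L\le\ln(6K^2)$. By Lemma 1 it remains to fit the wait-list into $M/2$ bits. If $b=1$, the list is empty. Otherwise $b\le2k/K^2$, and by (1) an entry is specified by $O(k\log K/K^2)$ bits.

If $K=k/\log M$, this is at most $\frac12\log M$ for large $K$. The table representation then takes at most $\sqrt M$ bits.

If $K=nk/M$, use a list of capacity $n'=\lceil416Ln\rceil$ and discard any overflow. The list takes $O(nk\log^2K/K^2)\le M/2$ bits. The cap has no effect during the first $n'$ examples. By Markov's inequality the learner is still running after them with probability at most $2n/n'$, and it then needs at most $2n$ more in expectation. The cap therefore adds at most $4n^2/n'\le n/(104L)$ examples, giving $\mathbb EN\le(2-1/(104L))\,n$.

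**(2) Lower bound.** Apply Lemma 2 with $m=\lfloor K^{\eta/20}\rfloor$ and $w=\lfloor k/(2m)\rfloor$. Note that $K\le k\le M$. For large $K$, the hypotheses of the lemma follow from

$$\ell(mg+1)\le k/4,\qquad m^42^\ell\le n,\qquad 2^\ell/V\ge2m^8M/k. \tag{2}$$

Suppose $\log M\le k^{1/2-\eta}$. Take $g=\ell=\lceil\log(6m^8M/k)\rceil$. Then $V<3$, which gives the third condition. The second holds because $m^42^\ell\le12m^{12}M/k\le KM/k\le n$. Finally $\ell\le\log M$, so $\ell(mg+1)\le2mk^{1-2\eta}\le k/4$.

Suppose instead that $M\le n^{1-\eta}$. Take $g=\lceil3/\eta\rceil$ and $\ell=\lceil(\log M)/(1-\eta/2)\rceil$. Then $V\le2^{\eta\ell/2}$, so $2^\ell/V\ge M\ge2m^8M/k$. Also $m^42^\ell\le2n^{\eta/5}n^{1-\eta/2}\le n$. Finally $\ell(mg+1)=O(m\log M)=O(mk/K)$, which is at most $k/4$.

In both cases (2) holds and $\ln m=\Theta(\log K)$. □

### Proof of Lemma 1

Assume $\mathbb ET<\infty$. From any state, the algorithm halts once it has received positives that settle every feature, followed by a complete set of critical near misses. This takes expected time at most $\mathbb EA+\mathbb EB\le2\,\mathbb E\max(A,B)$, which proves the second claim.

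For the first claim, consider a critical near miss for $i$. Its possibly guilty features other than $i$ are all unsettled. If it arrives after time $A_b$, its width is therefore at most $b$, and it is used at once or saved. In the latter case it is used by time $A$. Hence $\tau\le\max(A,A_b+B')$, where $B'$ is the time needed after $A_b$ to collect a new complete set of critical near misses. The variable $B'$ has the law of $B$ and is independent of the positives.

Fix a number $\beta\ge0$. Put $X=\max(A,\beta)$, $\gamma=1/(13L)$, and

$$D=2X-\max(A,A_b+\beta)\ \ge\ \min\{X,\ (X-A_b)+(X-\beta)\}.$$

It suffices to show $\mathbb ED\ge(\gamma/4)\,\mathbb EX$ and then average $\beta$ over the law of $B$. For $\beta=0$ we have $D=X$, so assume $\beta>0$.

Let $t=(1-\gamma)\beta$, and let $F$ be the event that $A_b>t$ and $A\le(1+\gamma)\beta$. We claim that $\Pr(F)\le1/3$.

Call a feature *fast* if the positives that settle it arrive at a rate above $L/t$. The expected number of fast features unsettled at time $t$ is at most $ke^{-L}=b/6$. So the probability that there are $b$ or more is at most $1/6$. If there are fewer and $A_b>t$, then some feature that is not fast is unsettled at time $t$. Given the past, that feature is settled within the next $2\gamma\beta$ time units with probability at most

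$$2\gamma\beta\cdot\frac Lt=\frac{2}{13(1-\gamma)}\le\frac16 .$$

This proves the claim.

Both $X-A_b$ and $X-\beta$ are nonnegative, so $D\ge0$. Outside $F$ there are two cases. If $A_b\le t$, then $X-A_b\ge\gamma X$. If $A>(1+\gamma)\beta$, then $X-\beta\ge\gamma X/2$. Either way $D\ge\gamma X/2$. On $F$ we have $X\le\frac32\beta$, so $\mathbb E[X;F]\le\beta/2\le\mathbb EX/2$. Therefore $\mathbb ED\ge(\gamma/4)\,\mathbb EX$. □

### Proof of Lemma 2

We build a random source in which the positives and the near misses take almost equally long to collect. The near misses will be hidden among the far misses until the last needed positive arrives, whichever one that is.

**(1) The source.** We use Boolean features. For deeper trees, read levels $h_i-1$ and $h_i$ for 0 and 1. Identify an instance with its set of 1s, and call $i$ *relevant* if $C_i=0$. An instance is then positive exactly when it contains no relevant feature.

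Set aside $m$ features as *tags*. Form a *data group*, numbered 0, of $mw+1$ features, and *address groups* $1,\dots,\ell$ of $mg+1$ features each. The remaining features are *spare*. Uniformly and independently in each group $a$, the secret chooses one feature $q_a$ and a partition of the others into $m$ numbered blocks of equal size. The relevant features are the tags and $q_0,\dots,q_\ell$.

The source $P$ emits four kinds of example.

- For each $j\le m$, *key* $j$ arrives at rate 1. It consists of block $j$ of every group and all the spare features. It is positive.
- Each whole group arrives at rate $\ell+1$. Group $a$ is a critical near miss for $q_a$.
- For each tag $i$, *rows* with tag $i$ arrive at rate $m2^\ell$. Such a row contains tag $i$. Independently, it contains each address feature with probability $1/2$ and each data feature with probability $1-1/m$. It contains nothing else, and it is negative.
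- The empty positive example arrives at the rate that brings the total to $\Gamma=n/(H_{2m}+1)$, where $H_{2m}$ is the harmonic number.

The last rate is nonnegative because $m+(\ell+1)^2+m^22^\ell\le m^32^\ell\le\Gamma$.

A row *matches* if it omits $q_1,\dots,q_\ell$. It is a critical near miss for its tag exactly when it matches and also omits $q_0$. For each tag, matching rows arrive at rate $m$ and critical near misses at rate 1. Collecting all keys and a critical near miss for every tag therefore takes expected time $H_{2m}$. Collecting all groups takes expected time at most 1. By Observation 1, $\mathbb ET\le n$ for every secret.

The source $Q_i$ is the same, except that $q_0$ is inserted into every matching row with tag $i$. Let $\sigma$ be the first time by which all keys have arrived. We check the hypotheses of Lemma 4 for $0\le s\le\ln m$.

**(2) Hypotheses (a) and (c).** The labels of $Q_i$ stay correct if tag $i$ is made irrelevant. So (a) follows from Observation 2.

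The density $Z_i$ has one factor for each matching row with tag $i$ that arrives in $(\sigma,\sigma+s]$. The factor is $m/(m-1)$ if the row contains $q_0$, and 0 otherwise. It has mean 1 and second moment $m/(m-1)$. The number of factors is Poisson with mean $ms$, so

$$\mathbb EZ_i^2=e^{ms/(m-1)}\le e^{s+1}.$$

Given the secret and $\sigma$, the $Z_i$ are independent with mean 1. This proves (c).

**(3) Hypothesis (b), with $\xi=3/m$.** Let $j^*$ be the key that arrives at time $\sigma$. Let $W_a$ consist of $q_a$ and block $j^*$ of group $a$. Let $\mathcal F$ record:

- the times and kinds of all arrivals up to $\sigma$, including their key, group and tag numbers;
- all blocks whose number is not $j^*$, and hence the sets $W_a$;
- all bits of the rows before $\sigma$, except those in $W_0$.

Let $Y$ be the array of omitted bits, indexed by pairs (row, feature of $W_0$). The examples before $\sigma$ are determined by $(\mathcal F,Y)$. Under $P$ and given $\mathcal F$, the entries of $Y$ are independent. The vector $q=(q_0,\dots,q_\ell)$ is uniform on $\prod_aW_a$ and independent of $(Y,S)$.

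Choose a tag $i$ uniformly at random. Let $J$ consist of the pairs $(x,q_0)$ in which $x$ is a matching row with tag $i$ before $\sigma$. Let $\Phi$ be the event that all entries of $Y_J$ are 1, so that $p=(1-1/m)^{|J|}$. Define $\Delta$ as in Lemma 3, conditionally on $\mathcal F$.

The pair $(\mathcal F,q)$ determines the secret and the positives up to $\sigma$, and it has the same law under $P$ and $Q_i$. Given this pair, passing from $P$ to $Q_i$ amounts to conditioning on $\Phi$. So the average distance in (b) is at most $\mathbb E\Delta$.

Given $\mathcal F$, a row $x$ matches with probability

$$\pi(x)=\prod_{a=1}^{\ell}\frac{|W_a\setminus x|}{g+1}.$$

The numerators are independent binomial variables with parameters $g+1$ and $1/2$. Hence $\mathbb E\,\pi(x)^2=4^{-\ell}V$. Call $x$ *heavy* if $\pi(x)>\pi_0=m^3V2^{-\ell}$. A row is both heavy and matching with probability at most $\mathbb E\,\pi(x)^2/\pi_0=2^{-\ell}m^{-3}$.

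Call $(\mathcal F,i,q)$ *good* if $\sigma\le2\ln m$ and no heavy row with tag $i$ before $\sigma$ matches. The probability that it is not good is at most

$$me^{-2\ln m}+(2\ln m)(m2^\ell)(2^{-\ell}m^{-3})\le\frac2m .$$

Apply Lemma 3 given $\mathcal F$, replacing $J$ by the empty set and $\Phi$ by the sure event whenever the triple is not good. Each entry then lies in the index set with probability at most $\theta=\pi_0/(m(w+1))$. By the bound on $M$,

$$\mathbb E[p\Delta^2;\text{good}]\le\theta M\le m^{-5}.$$

Given only $\sigma$, the size of the original set $J$ is Poisson with mean $m\sigma$. So $\mathbb E[1/p\mid\sigma]=e^{m\sigma/(m-1)}$, which is at most $m^3$ when $\sigma\le2\ln m$. The Cauchy–Schwarz inequality gives $\mathbb E[\Delta;\text{good}]\le\sqrt{m^3m^{-5}}=1/m$. Thus $\mathbb E\Delta\le3/m$.

**(4) The halting time.** For $0\le y\le\ln m$,

$$P(\sigma\le\ln m-y)=(1-e^y/m)^m\le e^{-y}.$$

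Combining this with Lemma 4 for $s=\ln m-y$ gives

$$P(\tau\le2\ln m-2y)\le2\delta+\frac3m+e^{-y}+e^{(1-y)/2}.$$

Integrating over $y$ gives $\mathbb E\tau\ge(2-4\delta)\ln m-O(1)$. Some secret attains at least this average. Multiplying by $\Gamma=n/(\ln m+O(1))$ completes the proof. □

### Proof of Lemma 3

Measure information in nats, and fix an order on the indices. For a fixed choice of $J$ and $\Phi$, Pinsker's inequality gives

$$2p\Delta^2\le p\,\mathrm{KL}\big(\mathrm{law}(S\mid\Phi)\,\big\|\,\mathrm{law}(S)\big)\le I(1_\Phi;S)\le I(Y_J;S).$$

By the chain rule and the independence of the $Y_e$,

$$I(Y_J;S)\le\sum_{e\in J}I(Y_e;S\mid Y_{<e}).$$

The average of the right side over $J$ is at most $\theta I(Y;S)\le\theta\ln(2^M+1)\le2\theta M$. □

### Proof of Lemma 4

Let $H$ be the event $\tau\le\sigma+s$. Given the triple in (b), $H$ has the same probability under $P_i$ as under $Q_i$. The triple has the same law under $P_i$ as under $P$. So by (a) and (b), the average of $P_i(H)$ is at most $2\delta+\xi$.

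Let $\bar Z$ be the average of the $Z_i$. By (c),

$$P(H)-\frac1m\sum_iP_i(H)=\mathbb E[(1-\bar Z)1_H]\le\sqrt{\operatorname{Var}\bar Z}\le\sqrt{e^{s+1}/m}.\qquad\square$$

## Uniformly Distributed Examples

The source in Lemma 2 was designed to be difficult. Forgetting is also costly for the uniform distribution, and there the leading constant can be found. Learners are still required to be sound on all sources.

**Theorem 2** *Let the examples be uniform on $\{0,1\}^k$, and let the target have $r\ge k/2$ relevant features and $u=k-r\ge1$ irrelevant ones. As $k\to\infty$,*

$$\mathbb ET=(1+o(1))\,2^r\max\{\log u,\ \ln r\}.$$

*For $M\ge c_0k$, the optimal value of $\mathbb EN$ over sound $M$-bit learners, for the worst such target, is*

$$(1+o(1))\,2^r\max\left\{\log u,\ \ \ln r,\ \ \ln r+\log\frac{u}{\log M}\right\}.$$

For example, with $u=\lfloor k^{\ln2}\rfloor$, every sound learner with polynomial memory loses the full factor $2-o(1)$.

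### Proof of Theorem 2

Let each instance arrive at rate $2^{-u}$, so that $\Gamma=2^r$. Positives arrive at rate 1, as do the critical near misses for each relevant feature. Write $\log^+$ for the positive part of $\log$.

**(1) Convergence time and upper bound.** The time $B$ is the maximum of $r$ independent unit exponentials, so $\mathbb E|B-\ln r|=O(1)$.

After $j$ positives, the number of unsettled features is binomial with parameters $u$ and $2^{-j}$. By Markov's and Chebyshev's inequalities, the number of positives up to $A_b$ differs from $\log^+(u/b)$ by $O(1)$ in mean. Allowing for the exponential gaps between positives,

$$\mathbb E\,|A_b-\log^+(u/b)|=O(\sqrt{\log k}).$$

Observation 1 now gives the formula for $\mathbb ET$.

Let $b=\lfloor\log M/(2\log(k+1))\rfloor$, moved into the range $[1,k]$ if necessary. Either $b=1$ and there is no wait-list, or its table takes at most $(k+1)^b\le\sqrt M$ bits. Also $\log^+(u/b)\le\log^+(u/\log M)+O(\log\log k)$. The inequality $\tau\le\max(A,A_b+B')$ from the proof of Lemma 1 gives the upper bound.

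**(2) Lower bound.** The first two terms of the maximum follow from $N\ge T$. For the third, put $v_0=\log M\cdot\log k$. If $u<v_0\log k$, the third term is at most $\ln r+o(\log k)$ and we are done. So assume $u\ge v_0\log k$.

Let the secret be the set $R$ of relevant features, chosen uniformly. Let $P$ be the uniform source. Let $Q_i$ omit the critical near misses for the $i$th relevant feature. Let $\sigma$ be the arrival time of positive number $j=\lfloor\log(u/v_0)\rfloor$. We apply Lemma 4 with $m=r$ and $\delta=0$.

Hypothesis (a) follows from Observation 2. For (c), $Z_i$ is $e^s$ times the indicator that no critical near miss for the $i$th relevant feature arrives in $(\sigma,\sigma+s]$. These variables are independent and have second moment $e^s$.

For (b), condition on the positives up to $\sigma$ and their times. Let $W$ be the set of features that occur in none of them, and write $|W|=r+v$. Then $R$ is a uniform $r$-subset of $W$. With probability $1-o(1)$,

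$$v_0/2\le v\le4v_0\qquad\text{and}\qquad|\sigma-j|\le(\log k)^{2/3}.$$

Assume these bounds. Since $r\ge u\ge v_0\log k$, they imply $(v+1)/r=o(1)$.

Consider a reference experiment with the same positives, in which *every* instance also arrives before $\sigma$ with a negative label, at rate $2^{-u}$. The learner's rule may be extended arbitrarily to inconsistent data. In this experiment $S$ is independent of $R$.

Each of $P$ and $Q_i$ is obtained from the reference experiment by deleting the negatives $x$ with $x\cap W\subseteq U$. For $P$, the set $U$ is $W\setminus R$. For $Q_i$, it also contains the $i$th relevant feature. With $i$ uniform, $U$ is in either case a uniform subset of $W$ of a fixed size, $v$ or $v+1$. The deleted instances have total rate $2^{|U|-v}\le2$.

By Hoeffding's inequality, the deleted instances with $|x\cap W|<v/4$ have total rate at most $2e^{-v/8}$. Restoring them changes the law of $S$ by at most $2\sigma e^{-v/8}=o(1)$.

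Let $J$ be the set of the other deleted instances. For large $k$, any fixed instance lies in $J$ with probability at most

$$\left(\frac{v+1}{r}\right)^{v/4}\le2^{-v}.$$

Apply Lemma 3 with $Y_x$ the set of times before $\sigma$ at which $x$ arrives as a negative, and with $\Phi$ the event that no member of $J$ does so. Conditioning on $\Phi$ is the same as deleting $J$, and $p\ge e^{-2\sigma}$. The average distance is therefore at most $\sqrt{e^{2\sigma}2^{-v}M}$. This is $o(1)$, because $\sigma=O(\log k)$, $M\ge k$ and $v\ge\frac12\log M\log k$.

On average, then, the laws of $S$ under $P$ and under $Q_i$ are both within $o(1)$ of its reference law. So (b) holds with $\xi=o(1)$.

Take $s=\ln r-\ln\ln r$ in Lemma 4. With probability $1-o(1)$,

$$\tau>\sigma+s\ge\ln r+\log(u/\log M)-o(\log k).$$

Taking expectations and multiplying by $2^r$ gives the bound for a random target, and hence for the worst one. □

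## Conclusions and Limitations

On independent examples, INBF's wait-list saves at most a factor of two in the expected number of examples, and on some sources it saves essentially that much. It cannot be replaced by a much smaller summary. For $n\le2^{k^{1/3}}$, guaranteeing any fixed part of the saving takes $\Omega(nk)$ bits. When space is short, discarding the widest far misses gives the best possible saving up to a constant factor in the worst case. For uniform examples it gives the asymptotically optimal number of examples.

The constant in the term $\Theta(1/\log K)$ has not been determined. The upper bound of Theorem 1 does not use the condition involving $\eta$. The lower bound does, and it leaves open the range in which $\log M\ge k^{1/2-o(1)}$ and $M\ge n^{1-o(1)}$ hold together. The space bounds treat tree depth as a constant. All the results concern exact convergence on noise-free examples, and lattice-structured features are not covered.
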